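\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\begin{center}
\Large\sc How many observations can the U-statistic homogeneity test accept?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
The clustering methods of Valk and Cybis (2018) call a group homogeneous when
none of its partitions in two has a large standardized U-statistic. In Gaussian
simulations this test loses its level as the sample size $n$ grows relative to
the dimension $L$. We determine how far its range extends under the most
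favourable distribution, and for the most favourable dataset. We take the
squared Euclidean distance, exact maximization and permutation variances, a
quartile scale for groups of size one, and a critical value of order $\sqrt n$,
as in both published calibrations. Samples whose points all coincide are
excluded. Maximized over all distributions on $\R^L$, with no moment conditions,
the probability of accepting an i.i.d.\ sample is $\exp\{-\Theta(n^2/L^2)\}$ for
$CL\le n\le cL^{3/2}$, where $c$ and $C$ are constants. For $n>CL^{3/2}$ no
dataset is accepted at all. A parallel result holds in high dimension, $L\ge n$.
The largest probability that a sample is accepted while its empirical effective
dimension is at most $d$ is $\exp\{-\Theta(n/d)\}$ for $Cd\le n\le cd^2$, and
zero for $n>Cd^2$.

\section{Introduction}

A clustering algorithm will divide almost any sample, so it needs a rule for
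deciding when a group should be left whole. Such a rule is useful only if it can
accept a homogeneous group of the size at hand. How large can that size be? We
answer this question, up to constants, for the U-statistic test that drives the
Uclust and Uhclust algorithms of Valk and Cybis (2018).

For high dimension low sample size (HDLSS) data, Liu et al.\ (2008) and Kimes et
al.\ (2017) assess significance against a single Gaussian. The U-statistic
approach avoids such a model. Pinheiro et al.\ (2009) give asymptotic theory for
the statistic $B_n$ of one fixed partition. Cybis et al.\ (2016) maximize the
standardized $B_n$ over all partitions and calibrate it as a maximum of
independent normals. Valk and Cybis (2018) add groups of size one, standardized
by a robust scale, and a Gumbel correction meant to enlarge the usable range of
$(n,L)$. Bello et al.\ (2021) treat three groups. In these works the level of
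the maximum test is studied by simulation.

For one fixed regular distribution, the best split explains a non-vanishing
share of the variance (Hartigan, 1978), so rejection is to be expected
eventually. For Gaussian data, {\L}uksza et al.\ (2010) study a related maximal
cluster score by methods of statistical mechanics. Neither line of work says
what happens when the distribution is arbitrary and may depend on $n$ and $L$.
This matters here because the test estimates its variance from the same data. A
few distant observations can inflate that estimate and mask every split.

We show that masking cannot extend the range of validity by more than a constant
factor. For the test as specified in Section 2.1, once $n\ge CL$ the type I
error is at least $1-\exp(-cn^2/L^2)$ under \emph{every} atomless distribution.
Whatever the value of $L$, an i.i.d.\ sample is also unlikely to be accepted
with an empirical effective dimension much below $n$. Masking does occur as a
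rare event, up to $n$ of order $L^{3/2}$, and we find the order of the logarithm
of its largest probability. To our knowledge these are the first bounds for the
test that are uniform over distributions or over datasets.

Section 2.1 puts the test in geometric form. Section 2.2 gives the bounds for
arbitrary datasets, and Section 2.3 those for random samples. Section 3
constructs matching examples, and Section 4 turns to hierarchical clustering.
The remaining proofs are in the supplementary Sections S1--S4, included below.

\section{Methods}

\subsection{The homogeneity test}

Let $x_1,\dots,x_n\in\R^L$, with $n\ge4$. As in Remark 2.1 of Cybis et al.\
(2016), the kernel is $|x_i-x_j|^2$. For a set $S$ of $k\le n/2$ indices, let
$U^{(1)}$, $U^{(2)}$ and $U^{(1,2)}$ be its averages over distinct pairs within
$S$, within $S^c$ and between the two. Then
\[
B_n(S)=\frac{k(n-k)}{n(n-1)}\bigl(2U^{(1,2)}-U^{(1)}-U^{(2)}\bigr)\quad(k\ge2),
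\qquad
B_n(S)=\frac1n\bigl(U^{(1,2)}-U^{(2)}\bigr)\quad(k=1).
\]
For $k\ge2$, let $s_k$ be the standard deviation of $B_n(S)$ over all sets of
size $k$. This is the quantity that the Monte Carlo permutation step estimates.
For $k=1$, Valk and Cybis use a quantile estimator from Ma and Genton (2000),
whose method rests on the scale of Rousseeuw and Croux (1993). Accordingly, we
let $s_1$ be $\kappa\approx2.22$ times the lower quartile of the $n^2$ numbers
$|B_n(\{i\})-B_n(\{j\})|$.

We say that the data \emph{pass} if they are not all equal and
$B_n(S)\le c_ns_{|S|}$ whenever $1\le|S|\le n/2$. Thus we ignore Monte Carlo and
optimization error. At a fixed level, both the maximum and the Gumbel
calibrations give $c_n\sim\sqrt{2n\log2}\approx1.177\sqrt n$. We assume only
that
\[
\sqrt n\le c_n\le b\sqrt n
\]
for a constant $b$. The positive constants $c$ and $C$ depend only on $b$ and
may change from line to line.

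We write $\|\cdot\|$ and $\fro\cdot$ for the operator and Frobenius norms, and
$M(S)=\sum_{i,j\in S}M_{ij}$. For a sequence of vectors $y$, let $H^y$ be its
Gram matrix with the diagonal set to zero. Put $z_i=x_i-\bar x$, $H=H^z$,
$r_i=|z_i|^2$ and $\bar r=n^{-1}\sum r_i$. The U-centring of $H$ (Sz\'ekely and
Rizzo, 2014) is the matrix $A$ with zero diagonal and
\begin{equation}\label{A}
A_{ij}=\ip{z_i}{z_j}+\frac{r_i+r_j}{n-2}-\frac{n\bar r}{(n-1)(n-2)},\qquad i\ne j.
\end{equation}
Its rows sum to zero. It is therefore orthogonal to every matrix with
off-diagonal entries of the additive form $a_i+a_j$, and $\fro A\le\fro H$.

The kernel equals $-2A_{ij}$ plus an additive term, which cancels in $B_n(S)$
when $k\ge2$. Also $A(S^c)=A(S)=-\sum_{i\in S,j\notin S}A_{ij}$. Hence $B_n(S)$
is $A(S)$ times a positive factor depending only on $k$ and $n$. Let
$p_j=(k)_j/(n)_j$, in falling factorials. For a random $S$ of size $k$, $A(S)$
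has mean zero, and expanding its square gives the variance
$2\fro A^2(p_2-2p_3+p_4)$. For groups of size one, the identity
$\sum_j|x_i-x_j|^2=n(r_i+\bar r)$ gives
$B_n(\{i\})=n(r_i-\bar r)/\{(n-1)(n-2)\}$. So data that are not all equal pass
if and only if
\begin{align}
A(S)&\le c_n\fro A\,\{2(k)_2(n-k)_2/(n)_4\}^{1/2}
 \quad\text{whenever }2\le k=|S|\le n/2,\label{split}\\
\max_i r_i-\bar r&\le\kappa c_nq,\label{single}
\end{align}
where $q$ is the lower quartile of the numbers $|r_i-r_j|$. The square root in
\eqref{split} lies between $ck/n$ and $\sqrt2\,k/n$.

Finally, we define the \emph{empirical effective dimension}
\[
\hat d=\frac{(\sum_i|z_i|^2)^2}{\sum_{i\ne j}\ip{z_i}{z_j}^2}.
\]
It is a sample version of $(\tr\Sigma)^2/\tr(\Sigma^2)$, for a covariance matrix
$\Sigma$. With correlated features it can be far smaller than $L$.

\subsection{Limits for arbitrary data}

\begin{theorem}\label{T1}
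Every dataset of $n$ points in $\R^L$ that passes satisfies $n\le CL^{3/2}$ and
$n\le C\hat d^{\,2}$.
\end{theorem}

Proof: Section S1.\medskip

The theorem depends on the robust treatment of groups of size one. Suppose that
$s_1$ were the ordinary permutation standard deviation. Then
$B_n(\{i\})\le\sqrt{n-1}\,s_1$ always, so these groups would never be
significant. The one-dimensional data $(1,-1,0,\dots,0)$ would then pass for
every large $n$, since they have $A(S)\le4|S|/(n-2)$ and $\fro A\ge1$.

\subsection{Limits for random samples}

Our main result makes no assumption on the distribution, which may depend on $n$
and $L$.

\begin{theorem}\label{T2}
Let $X_1,\dots,X_n$ be i.i.d.\ with any distribution $F$ on $\R^L$.

{\rm(a)} If $n\ge CL$, then $\P(\text{\rm pass})\le\exp(-cn^2/L^2)$.

{\rm(b)} For every $L$ and every $d>0$ with $n\ge Cd$,
$\P(\text{\rm pass and }\hat d\le d)\le\exp(-cn/d)$.
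\end{theorem}

Proof: Sections S2--S4.\medskip

For atomless $F$, the type I error is $1-\P(\text{pass})$. Part (a) therefore
shows that $L\ge cn$ is necessary for the test to have level $0.05$ at even one
such distribution. Part (b) applies in the HDLSS setting, where it bounds the
type I error below by $\P(\hat d\le d)-e^{-cn/d}$. Since $b$ is arbitrary, no
recalibration that keeps $c_n$ of order $\sqrt n$ avoids these conclusions.

The proof sorts the observations into shells according to their norms, and
bounds the contribution of each shell to the variance estimate. Splitting a
shell by a random hyperplane gives one bound, but summing it over the shells
loses a logarithmic factor. We remove this loss by using splits that follow the
sampling fluctuations of the Gram matrix. All estimates are made conditionally
on passing, which is what yields the exponents.

\section{Examples}

\subsection{Masking by opposite pairs}

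All four bounds in Theorems \ref{T1} and \ref{T2} are sharp up to the constants.

\begin{theorem}\label{T3}
{\rm(a)} If $L\le n\le cL^{3/2}$, some atomless distribution on $\R^L$ has
$\P(\text{\rm pass})\ge\exp(-Cn^2/L^2)$.

{\rm(b)} If $d\le n\le cd^2$ and $L\ge n$, some atomless distribution on $\R^L$
has $\P(\text{\rm pass and }\hat d\le d)\ge\exp(-Cn/d)$.
\end{theorem}

The idea is that two opposite distant points raise the variance estimate without
forming a group. Condition \eqref{single} limits their distance, so many such
pairs are needed, and we give each pair its own coordinate.

\begin{proof}
Let $C_*$ be a large constant, $\gamma=1+n/L$ and $R=\sqrt n/40$. Let $m$ be an
integer with
\[
C_*\gamma^2\le m\le\min(n,L)/C_*.
\]
In particular $n$ and $L$ are large. Take
$X=(\sqrt\rho\,\theta,V)\in\R^{L-m}\times\R^m$, with $\rho$, $\theta$ and $V$
independent. Here $\rho$ is uniform on $[0,1]$ and $\theta$ is uniform on the
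unit sphere. The vector $V$ equals each of the $2m$ points $\pm\sqrt R\,e_j$
with probability $1/n$, and is zero otherwise.

With probability at least $(1-2m/n)^n\ge e^{-4m}$, each nonzero value of $V$
occurs exactly once. Independently, with probability at least $1/2$, we have
$\|\sum\theta_i\theta_i^T\|\le C\gamma$ and at most a fifth of the pairs satisfy
$|\rho_i-\rho_j|\le0.1$. The first fact is the standard norm bound for
independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1). The
second is the law of large numbers, as $\P(|\rho_1-\rho_2|\le0.1)=0.19$. We show
that the sample passes on these events, which have joint probability at least
$e^{-5m}$.

We have $\bar V=0$ and $|\bar X|^2\le C\gamma/n\le10^{-4}$, so $r_i$ is within
$0.021$ of $\rho_i+|V_i|^2$. Only a fraction $4m/n$ of the pairs, at most,
involve a nonzero $V_i$. Hence $q\ge1/20$, while
$\max r_i\le R+2\le\sqrt n/20$. This proves \eqref{single}.

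The inner products between different $V_i$ are nonpositive, so
$H(S)\le C\gamma|S|$. Since $\sum r_i\le n+2mR$, \eqref{A} gives
\[
A(S)\le C(\gamma+m/\sqrt n)|S|\le C\sqrt{m/C_*}\,|S|.
\]
Each opposite pair has $A_{ij}\le-R/2$, so $\fro A\ge c\sqrt{mn}$. The right
side of \eqref{split} is thus at least $c\sqrt m\,|S|$, and \eqref{split} holds
if $C_*$ is large. Moreover $\hat d\le(n+2mR)^2/\fro A^2\le C_*(n/m+m)$.

Take $m=\lceil4C_*n^2/L^2\rceil$ for (a) and $m=\lceil4C_*n/d\rceil$ for (b). If
$c$ is small, these choices are admissible and the second gives $\hat d\le d$.
\end{proof}

\subsection{Gaussian samples}

A routine Gaussian comparison shows that a dimension linear in $n$ does suffice
for some distributions. So the necessary condition $L\ge cn$ has the right
order.

\begin{proposition}\label{gauss}
If $F=N(0,I_L)$, $L\ge200n$ and $c_n\ge1.17\sqrt n$, then
$\P(\text{\rm pass})\to1$ as $n\to\infty$.
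\end{proposition}

\begin{proof}
Each $nr_i/(n-1)$ is $\chi^2_L$, and so equals $L+O_P(\sqrt{L\log n})$ uniformly
in $i$. Also, $r_i-r_j$ differs from $|X_i|^2-|X_j|^2$ by a centred term of
variance $8L/n$. Hence $q\ge c\sqrt L$ with probability tending to one, and
\eqref{single} follows.

The matrix $A$ is the projection of $H^X$ off the $n$-dimensional additive
subspace. The entries of $H^X$ above the diagonal are uncorrelated with variance
$L$, so the removed part has mean squared norm $2nL$. Chebyshev's inequality for
$\fro{H^X}^2$ then gives $\fro A=(1+o_P(1))n\sqrt L$. Let $v$ be the unit vector
proportional to $1_S-(k/n)1$. By \eqref{A},
\[
\frac{nA(S)}{k(n-k)}=v^TAv=\Bigl|\sum v_iX_i\Bigr|^2-L+O_P(\sqrt{L\log n}),\qquad
\frac{B_n(S)}{s_k}=(1+o_P(1))\sqrt{\frac k{k-1}}\,\frac{v^TAv}{\sqrt{2L}}.
\]
For any family of unit vectors, Chevet's inequality (Gordon, 1985) and Gaussian
concentration give $\max_v|\sum v_iX_i|\le\sqrt L+w+O_P(1)$. Here
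$w=\E\max_v\ip\xi v$ and $\xi\sim N(0,I_n)$.

For the sets with $k\le\epsilon n$, counting gives
$w\le C\sqrt{n\epsilon\log(1/\epsilon)}$. This handles them for small fixed
$\epsilon$. For the remaining sets, the law of large numbers for upper order
statistics gives
\[
\limsup w^2/n\le\sup_z\frac{\varphi(z)^2}{\Phi(z)\{1-\Phi(z)\}}=\frac2\pi,
\]
the variance explained by the best split of a standard normal variable (Cox,
1957). Their standardized statistics are therefore at most
$\sqrt2\,w+w^2/\sqrt{2L}+o_P(\sqrt n)\le(1.161+o_P(1))\sqrt n$.
\end{proof}

\section{Application to hierarchical clustering}

Uhclust tests a node with $N$ of the $n$ observations at level
$\alpha(N-1)/(n-1)\ge\alpha/n$. When $N\ge\max\{30,\log(n/\alpha)\}$, its Gumbel
critical value is at most $3\sqrt N$. Theorem \ref{T1} is deterministic, so it
applies although the node was selected using the data. Consequently, with the
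test of Section 2.1 and any $n$ distinct observations, every final cluster has
size
\[
N\le\max\bigl\{30,\ \log(n/\alpha),\ C\min(L^{3/2},\hat d^{\,2})\bigr\},
\]
where $\hat d$ is computed within that cluster. In fixed dimension and at fixed
$\alpha$, the algorithm must therefore report at least of order $n/\log n$
clusters, whatever the data. We do not claim Theorem \ref{T2} for data-selected
nodes.

Two findings of Valk and Cybis (2018) agree qualitatively with these bounds. At
$n=100$, the simulated size of their Gumbel test rises from $0.04$ to $0.49$ as
$L$ falls from $2000$ to $500$. In their breast cancer analysis, $337$ samples
break into clusters of at most $23$ elements. Our results show that a small
effective dimension can by itself force fragmentation, so it is worth reporting
$\hat d$ for each rejected node. We have not computed it for those data, and our
constants are too crude for numerical predictions.

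\section*{Supplementary material}

\subsection*{S1\quad Proof of Theorem \ref{T1}}

Suppose that $H^y(S)\le\delta|S|$ for all $S$, and let $w$ be a nonzero
nonnegative vector. Put each $i$ in $S$ independently with probability
$w_i/\|w\|_\infty$. Taking expectations gives
\begin{equation}\label{weighted}
\Bigl|\sum w_iy_i\Bigr|^2\le\sum w_i^2|y_i|^2+\delta\|w\|_\infty\|w\|_1.
\end{equation}
The next lemma uses a decomposition by levels, in the spirit of Bilu and Linial
(2006).

\begin{lemma}\label{op}
Suppose that at most $n$ vectors satisfy $|y_i|^2\le r$ and
$H^y(S)\le\delta|S|$ for all $S$. Then
$\|\sum y_iy_i^T\|\le100(r+\delta n^{1/10})$.
\end{lemma}

\begin{proof}
Split a unit vector into ten pieces, by the sign of its entries and by cutting
their magnitudes at $n^{-j/10}$, $j=1,\dots,4$. Each piece $w$ has
$\|w\|_\infty\|w\|_1\le n^{1/10}$. In the lowest range this follows from
$\|w\|_1\le\sqrt n$. In the other ranges the nonzero entries are within a factor
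$n^{1/10}$ of each other. Apply \eqref{weighted} and the triangle inequality.
\end{proof}

We measure the scale of a dataset by
\[
D=\fro H/\sqrt n+\bar r.
\]
Note that $D>0$ unless all points coincide, and that
$\bar r\le D(\hat d/n)^{1/2}$.

\begin{lemma}\label{conseq}
If the data pass, then $H(S)\le CD|S|$ for all $S$, and
$\max r_i\le C\sqrt n\,\bar r$. If also $n\ge26L$, then
$\max r_i\le CD(1+L/\sqrt n)$.
\end{lemma}

\begin{proof}
By \eqref{split} and $A(S)=A(S^c)$, we have $A(S)\le C|S|\fro H/\sqrt n$ for all
$S$. By \eqref{A}, $H(S)\le A(S)+2\bar r|S|$. This proves the first claim.

Order the points so that $r_1\ge\dots\ge r_n$, and let $k=\lceil n/2\rceil$. At
least a quarter of the pairs have both values in $[0,r_k]$, so
$q\le r_k\le2\bar r$. Now \eqref{single} gives the second claim.

For the third it suffices to show that $r_k\le CDL/n$, and we may assume
$r_k>0$. Averaging over the sphere gives a unit vector $\theta$ with
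$\sum_{i\le k}\ip{z_i/|z_i|}\theta_+\ge k/\sqrt{2\pi L}$. In \eqref{weighted},
take $w_i=1/|z_i|$ for the indices that contribute to this sum, and $w_i=0$
otherwise. We obtain $k^2/(2\pi L)\le k+CDk/r_k$. Since $k\ge4\pi L$, the bound
on $r_k$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\Lambda=\|\sum z_iz_i^T\|$. For the first bound we may assume $n\ge26L$.
Then $\fro H\le\sqrt L\,\Lambda$ and $n\bar r\le L\Lambda$, so
$D\le2\Lambda\sqrt{L/n}$. The two lemmas give
$\Lambda\le CD(L/\sqrt n+n^{1/10})$. Hence
$\sqrt{n/L}\le C(L/\sqrt n+n^{1/10})$. It follows that $n\le CL^{3/2}$ or
$n\le CL^{5/4}$, and either suffices.

For the second bound put $h=(n/\hat d)^{1/2}$, so that $D=(1+h)\bar r$. From
$\fro H^2\le\Lambda n\bar r$ and the lemmas,
\[
h^2\le\Lambda/\bar r\le C\{\sqrt n+(1+h)n^{1/10}\}.
\]
Thus $h^2\le C\sqrt n$, which gives $n\le C\hat d^{\,2}$.
\end{proof}

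\subsection*{S2\quad Two rounding lemmas}

For a finite measure $\nu$ and a bounded Borel set $W\subset\R^L$, write
\[
\mu_W=\int_Wx\,d\nu,\qquad\Sigma_W=\int_Wxx^T\,d\nu,\qquad\sigma_W=\fro{\Sigma_W}.
\]
The quantity $\sigma_W$ is monotone and subadditive in $W$.

The following lemma is a known form of the little Grothendieck inequality, which
we prove for completeness. Part (i) is the argument of Rietz (1974); see also
Alon and Naor (2006). Part (ii) is close to the core construction of Steinhardt
et al.\ (2018).

\begin{lemma}\label{groth}
Let $W\subset\{|x|^2\le r\}$, $k=\nu(W)>0$ and $M>0$. Suppose that
$|\mu_{W'}|\le M$ for all Borel $W'\subset W$. Then {\rm(i)}
$\sigma_W^2\le2\pi rM^2$, and {\rm(ii)} some $V\subset W$ has $\nu(V)\ge k/2$
and $\|\Sigma_V\|\le32M^2/k$.
\end{lemma}

\begin{proof}
(i) Let $\xi\sim N(0,I_L)$ and $W'=\{x\in W:\ip x\xi>0\}$. By Bessel's
inequality,
\[
M^2\ge\E|\mu_{W'}|^2\ge\fro{\E\mu_{W'}\xi^T}^2
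=\frac1{2\pi}\iint_{(W\setminus\{0\})^2}\frac{\ip xy^2}{|x||y|}\,d\nu\,d\nu
\ge\frac{\sigma_W^2}{2\pi r}.
\]
(ii) For $Q\succeq0$ of trace one, let $\psi(x)=(x^TQx+M^2/k^2)^{1/2}$. Average
the inequality $\int_W|\ip x\xi|\,d\nu\le2M|\xi|$ over $\xi\sim N(0,Q)$. This
gives $\int_W\psi\,d\nu\le\sqrt{2\pi}M+M\le4M$. Choose $Q$ to maximize this
integral. For a unit vector $\theta$, differentiating along the segment from $Q$
to $\theta\theta^T$ gives
\[
\int_W\frac{\ip x\theta^2}{\psi}\,d\nu\le\int_W\frac{x^TQx}{\psi}\,d\nu\le4M.
\]
Take $V=W\cap\{\psi\le8M/k\}$ and use Markov's inequality.
\end{proof}

The next lemma rounds a Gaussian vector built from the matrix itself. A similar
device is used for the positive discrepancy of graphs by R\"aty et al.\ (2023).

\begin{lemma}\label{sine}
Let $K$ be symmetric with zero diagonal, and let
$\beta(K)=\max_{\varepsilon\in\{\pm1\}^n}\varepsilon^TK\varepsilon$. Then
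$\fro K^3\le10\,\beta(K)\fro{K^2}$.
\end{lemma}

\begin{proof}
Assume $K\ne0$. Let $\zeta$ be centred Gaussian with covariance
$Q=(I+\eta K)^2$, where $\eta>0$. The quadratic form is affine in each
coordinate, so $\beta(K)\ge\sum K_{ij}\E\sin\zeta_i\sin\zeta_j$. We have
\[
\E\sin\zeta_i\sin\zeta_j=e^{-(Q_{ii}+Q_{jj})/2}\sinh Q_{ij}=\omega_{ij}Q_{ij},
\qquad e^{-(Q_{ii}+Q_{jj})/2}\le\omega_{ij}\le1.
\]
Here $Q_{ii}=1+\eta^2(K^2)_{ii}$, and $Q_{ij}=2\eta K_{ij}+\eta^2(K^2)_{ij}$ for
$i\ne j$. Use $e^{-s}\ge1-s$, the bound $\sum_i(K^2)_{ii}^2\le\fro{K^2}^2$ and
Cauchy--Schwarz to get
\[
\beta(K)\ge\frac{2\eta}e\bigl(\fro K^2-\eta^2\fro{K^2}^2\bigr)-\eta^2\fro K\fro{K^2}.
\]
Take $\eta=\fro K/(3\fro{K^2})$.
\end{proof}

\subsection*{S3\quad Conditioned samples}

We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013). For a
symmetric matrix $M$, independent random signs $\varepsilon_i$ and $s>0$,
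\begin{equation}\label{HW}
\P\bigl\{|\varepsilon^TM\varepsilon-\tr M|>C(\sqrt s\,\fro M+s\|M\|)\bigr\}\le2e^{-s}.
\end{equation}

\begin{proposition}\label{core}
Let $t\ge1$, $R\ge n^{1/6}$ and $tR^2\le n$. Let $X_1,\dots,X_n$ be i.i.d.\ with
law $F$ on $\R^L$. Let $\mathcal E$ be a permutation invariant event of
probability at least $e^{-t}$, on which $\max|X_i|^2\le R$ and
\begin{equation}\label{her}
H^X(S)\le|S|\quad\text{for all }S.
\end{equation}
Write $\E^*$ for expectation given $\mathcal E$, and put
$\tau=\E^*\sum|X_i|^2$ and $\Gamma=\E^*\fro{H^X}^2$. Then
\[
\Gamma\le C(\tau+\tau^{2/3}n^{1/3}+tR^2)\qquad\text{and}\qquad
\tau^2\le CL(\Gamma+tR^2).
\]
\end{proposition}

\begin{proof}
Let $F^*$ be the law of $X_1$ given $\mathcal E$, and let
$\nu=\sqrt{n(n-1)}\,F^*$. For a bounded symmetric kernel $h$, set
\[
u(h)=\E^*\sum_{i\ne j}h(X_i,X_j),\qquad v(h)=\iint h\,d\nu\,d\nu.
\]

\emph{Step 1: comparing $u$ and $v$.}
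Let $Y$ be an independent copy of the sample. Put $M_{ii}=0$ and
\[
M_{ij}=h(X_i,X_j)+h(Y_i,Y_j)-h(X_i,Y_j)-h(Y_i,X_j).
\]
Exchanging $X_i$ and $Y_i$ changes the sign of row and column $i$. So by
\eqref{HW}, the ratio $Z=|\sum M_{ij}|/(\sqrt t\,\fro M+t\|M\|)$, with $0/0=0$,
satisfies $\P(Z>Cs)\le2e^{-st}$ for $s\ge1$. Conditioning both samples on
$\mathcal E$ multiplies this bound by at most $e^{2t}$. Hence $Z$ has bounded
conditional second moment. The conditional mean of $\sum M_{ij}$ is
$2\{u(h)-v(h)\}$, and Cauchy--Schwarz gives
\begin{equation}\label{MF}
|u(h)-v(h)|\le C\sqrt{t\{u(h^2)+v(h^2)\}}+Ct\,N_h.
\end{equation}
Here $N_h$ is any bound, valid when both samples lie in $\mathcal E$, for the
operator norm of the matrix of $h$ on the $2n$ pooled points.

For $W\subset\{|x|^2\le r\}$, let $\lambda=r+n^{1/10}$ and
$g(x,y)=\ip xy1_W(x)1_W(y)$. By Lemma \ref{op} we may take $N_g=C\lambda$. For
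$h=g^p$ or $|g|^p$ with $p=2,3$, absolute row sums give
$N_h=Cr^{p-1}\lambda$, and $h^2\le r^p|g|^p$. Inserting these in \eqref{MF} and
absorbing the square root, we get
\begin{equation}\label{M2}
u(|g|^p)\le2v(|g|^p)+Ctr^{p-1}\lambda,\qquad
v(|g|^p)\le2u(|g|^p)+Ctr^{p-1}\lambda.
\end{equation}
Since $v(g)=|\mu_W|^2$ and $v(g^2)=\sigma_W^2$, it follows that
\begin{equation}\label{M1}
\bigl|u(g)-|\mu_W|^2\bigr|\le C(\sqrt t\,\sigma_W+t\lambda).
\end{equation}
By \eqref{her} with $|S|=2$, we have $g\le1$ on distinct sample points, and
there $|g|^3\le2g^2-g^3$. Also $v(g^3)=|\int_Wx^{\otimes3}d\nu|^2\ge0$, so
\eqref{MF} and \eqref{M2} give $-u(g^3)\le\frac12u(|g|^3)+Ctr^2\lambda$.
Therefore
\begin{equation}\label{M3}
u(g^4)\le r\,u(|g|^3)\le C\{r\,u(g^2)+tr^3\lambda\}.
\end{equation}

\emph{Step 2: a first bound on $\sigma_W$.}
Let $k=\nu(W)$. By \eqref{her}, $u(g)\le2k$. Applying this and \eqref{M1} to
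subsets $W'\subset W$ gives
\begin{equation}\label{cut}
|\mu_{W'}|^2\le C(k+\sqrt t\,\sigma_W+t\lambda).
\end{equation}
Lemma \ref{groth}(i), after absorbing the term in $\sigma_W$, yields
\begin{equation}\label{first}
\sigma_W^2\le Cr(k+t\lambda).
\end{equation}

\emph{Step 3: a subset with bounded covariance.}
Suppose now that $r\ge1$ and $k\ge16t\lambda$. Then \eqref{cut} and
\eqref{first} give $|\mu_{W'}|^2\le Ck$. Lemma \ref{groth}(ii) provides
$V_0\subset W$ with $\nu(V_0)\ge k/2$ and $\|\Sigma_{V_0}\|\le C$.

Let $T=\{dF^*/dF<1/2\}$, and let $N$ count the observations in $T$. By Jensen's
inequality,
\[
e^{-nF(T)/2}\le\E^*e^{-N}\le e^t\,\E e^{-N}\le e^{t-(1-1/e)nF(T)}.
\]
Hence $nF(T)\le8t$ and $\nu(T)\le4t$. The set $V=V_0\setminus T$ therefore
satisfies
\begin{equation}\label{V}
\nu(V)\ge k/4,\qquad\Bigl\|\int_Vxx^T\,dF\Bigr\|\le C/n.
\end{equation}

\emph{Step 4: a fourth moment.}
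Let $y_i=X_i1_V(X_i)$ and $K=H^y$. From now on $g$ is the kernel of $V$. Put
$u_2=\E^*\fro K^2=u(g^2)$ and $u_4=\E^*\fro{K^2}^2$. Let $K_{[i]}$ be the leading
$i\times i$ block of $K$, and let $a_i=(K_{ji})_{j<i}$. Block multiplication
gives
\begin{equation}\label{incr}
\fro{K_{[i]}^2}^2-\fro{K_{[i-1]}^2}^2=4|K_{[i-1]}a_i|^2+2|a_i|^4.
\end{equation}
If $X_1,\dots,X_{i-1}$ satisfy \eqref{her}, define
\[
f_i=|K_{[i-1]}a_i|^2+\sum_{j,l<i}K_{jl}^2K_{ji}^2,
\]
and otherwise let $f_i=0$. By Lemma \ref{op}, $0\le f_i\le B:=Cr\lambda^3$
everywhere. For distinct $i,j,l$, exchangeability gives
$\E^*K_{ij}^2K_{il}^2=\E^*K_{jl}^2K_{ji}^2$. Summing \eqref{incr}, we obtain
\begin{equation}\label{u4}
u_4\le4\,\E^*\sum f_i+u(g^4).
\end{equation}

Let $\bar f_i=\E(f_i\mid X_1,\dots,X_{i-1})$ under the unconditioned law. Since
$e^s\le1+2s$ on $[0,1]$, we have $\E\exp\{\sum(f_i-2\bar f_i)/B\}\le1$. Jensen's
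inequality then gives
\[
\E^*\sum f_i\le2\,\E^*\sum\bar f_i+Bt.
\]
By \eqref{V}, the conditional mean of $a_ia_i^T$ is at most $C/n$ times the Gram
matrix of $y_1,\dots,y_{i-1}$, in the semidefinite order. That Gram matrix is at
most $K_{[i-1]}+rI$. Thus
\[
n\bar f_i\le C\bigl(|\tr K_{[i-1]}^3|+r\fro{K_{[i-1]}}^2\bigr)
\le C\bigl(\fro K\fro{K^2}+r\fro K^2\bigr),
\]
where we used Cauchy--Schwarz and the nonnegativity of \eqref{incr}. With
\eqref{M3} and \eqref{u4}, this gives
$u_4\le C(\sqrt{u_2u_4}+ru_2+tr\lambda^3)$. As $r\ge1$,
\[
u_4\le C(ru_2+tr\lambda^3).
\]

\emph{Step 5: an improved bound on $\sigma_W$.}
If a sign vector $\varepsilon$ is positive exactly on $S$, then
$\varepsilon^TK\varepsilon=2K(S)+2K(S^c)-\sum_{i,j}K_{ij}$. Apply \eqref{her} to
the points in $V$, and then use \eqref{M1} and \eqref{first}. This gives
\[
\E^*\beta(K)\le4k-u(g)\le Ck.
\]
By Lemma \ref{sine} and H\"older's inequality,
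\[
u_2^3\le C\{\E^*\beta(K)\}^2u_4\le Ck^2(ru_2+tr\lambda^3).
\]
Hence $u_2\le C\{k\sqrt r+(k^2tr\lambda^3)^{1/3}\}$. By \eqref{M2} and
$tr\le k$, the same bound holds for $\sigma_V^2$.

Repeat Steps 3--5 on $W\setminus V$, whose mass is at most $3k/4$. Continue
until the remaining mass is below $16t\lambda$, and apply \eqref{first} to what
is left. Summing a geometric series, we obtain, for $r\ge1$ and any $k$,
\begin{equation}\label{second}
\sigma_W\le C\bigl\{k^{1/2}r^{1/4}+(k^2tr\lambda^3)^{1/6}+(tr\lambda)^{1/2}\bigr\}.
\end{equation}

\emph{Step 6: summing over shells.}
Take $W=\{r/2<|x|^2\le r\}$, for $r=2^j\le2R$ and $j\in\mathbb Z$. Then
$k\le\min(n,2\tau/r)$ and $\lambda\le3R$. Use \eqref{first} for $r<1$ and
\eqref{second} for $r\ge1$. The terms $(tr\lambda)^{1/2}$ sum to at most
$C\sqrt t\,R$. For $r<1$ we have $(rk)^{1/2}\le C\tau^{1/3}(rn)^{1/6}$. For
$r\ge1$,
\[
k^{1/2}r^{1/4}\le C\tau^{1/2}r^{-1/4},\qquad
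k^2tr\lambda^3\le C\tau^2t\,(r^2+n^{3/10}/r).
\]
All the resulting series are geometric. Since $tn^{3/10}\le tR^2\le n$, the
matrix $\Sigma=\int xx^Td\nu$ satisfies
\[
\fro\Sigma\le C(\tau^{1/2}+\tau^{1/3}n^{1/6}+\sqrt t\,R).
\]
Finally, \eqref{M2} for the ball $\{|x|^2\le R\}$ gives
$\Gamma\le2\fro\Sigma^2+CtR^2$ and $\fro\Sigma^2\le2\Gamma+CtR^2$. Both claims
follow, since $\tau\le2\tr\Sigma\le2\sqrt L\,\fro\Sigma$.
\end{proof}

\subsection*{S4\quad Proof of Theorem \ref{T2}}

We use the convex distance inequality of Talagrand (1995), in the following
form. Let $\mathcal A$ and $\mathcal B$ be events under a product measure.
Suppose that each $x\in\mathcal B$ has a nonzero vector of weights $\omega\ge0$
such that $\sum_{i:x_i\ne y_i}\omega_i\ge s|\omega|$ for all $y\in\mathcal A$.
Then $\P(\mathcal A)\P(\mathcal B)\le e^{-s^2/4}$.

Let $\mathcal P$ be the event to be bounded, which we may assume is nonempty. In
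case (a) put $\gamma=n/L$ and $R=C_1L/\sqrt n$. In case (b) put $\gamma=n/d$ and
$R=C_1\sqrt d$. Theorem \ref{T1} gives $L\ge cn^{2/3}$ in case (a) and
$d\ge c\sqrt n$ in case (b). So for a large constant $C_1$ we have
$R\ge n^{1/6}$. By Lemmas \ref{op} and \ref{conseq}, every dataset in
$\mathcal P$ then satisfies, for all $S$,
\begin{equation}\label{P}
H(S)\le CD|S|,\qqu\Bigl|\sum_{i\in S}z_i\Bigr|^2\le CDn,\qquad
\Bigl\|\sum z_iz_i^T\Bigr\|\le RD.
\end{equation}
The middle bound follows from the first and $\bar r\le D$. If $D\le1$ and
$|e|^2\le C/n$, expanding $\ip{z_i+e}{z_j+e}$ and using \eqref{P} shows that
\begin{equation}\label{shift}
H^{z+e}(S)\le C|S|,\qquad\fro{H^{z+e}-H}\le C\sqrt R.
\end{equation}

Let $t=\eta n/R^2$, where $\eta\le1/2$ is a small constant chosen below. The
constants $C$ do not depend on $\eta$. We take $\gamma$ large in terms of
$\eta$. Since $R^2\le Cn/\gamma$, both $n$ and $t$ are then large. It suffices
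to prove that $\P(\mathcal P)\le2e^{-t}$.

Suppose not. Rescale $F$ so that $1$ is a median of $D$ given $\mathcal P$. Then
$\mathcal P_-=\mathcal P\cap\{D\le1\}$ and
$\mathcal P_+=\mathcal P\cap\{D\ge1\}$ both have probability at least $e^{-t}$.
We show that much of $\mathcal P_-$ has $D$ far below $1$, and that this
contradicts concentration.

\emph{Fixing the origin.}
Let $X$ and $Y$ be independent samples, let $e=\bar X-\bar Y$, and let $M$ be
the Gram matrix of the symmetric independent vectors $X_i-Y_i$. By \eqref{HW}
and $\fro M^2\le\|M\|\tr M$,
\[
n^2|e|^2\le C(\tr M+t\|M\|)
\]
except with probability $e^{-2t}/2$. If both samples lie in $\mathcal P_-$, then
$\tr M\le4n+n|e|^2$ and $\|M\|\le4R+n|e|^2$. As $tR\le n$ and $t\le n^{2/3}$,
the display then implies $|e|^2\le C/n$. By Fubini's theorem we may translate
$F$ so that
\[
\mathcal E=\mathcal P_-\cap\{|\bar X|^2\le C/n\}
\]
has probability at least $e^{-t}/2\ge e^{-2t}$.

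\emph{The scale is usually small on $\mathcal E$.}
By \eqref{shift}, Proposition \ref{core} applies to $\mathcal E$ after dividing
the observations by a constant, with $2t$ in place of $t$. We claim that
$\tau\le Cn/\sqrt\gamma$. In case (b) this holds because
$\sum|X_i|^2=n\bar r+n|\bar X|^2$ and $\bar r\le\gamma^{-1/2}$. In case (a),
\eqref{shift} gives $\Gamma\le Cn$, and the second inequality of the proposition
gives $\tau\le C\sqrt{Ln}$.

The first inequality of the proposition now gives
$\Gamma\le Cn(\gamma^{-1/3}+\eta)$. Using \eqref{shift} again,
\[
\E^*D\le C(\gamma^{-1/6}+\sqrt\eta)\le1/200
\]
for small $\eta$ and large $\gamma$. By Markov's inequality,
$\mathcal A=\mathcal P\cap\{D\le1/100\}$ has probability at least $e^{-3t}$.

\emph{The sets $\mathcal A$ and $\mathcal P_+$ are far apart.}
Let $x\in\mathcal P_+$ and $y\in\mathcal A$. Divide both by $D(x)^{1/2}$, so
that $D(x)=1$ and $D(y)\le1/100$. With $H$ and $r_i$ computed from $x$, put
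\[
\omega_i=1+r_i+\sum_jH_{ij}^2.
\]
Observe that
\begin{equation}\label{total}
\sum r_i+\fro H^2=n\{\bar r+(1-\bar r)^2\}\in[3n/4,\,n].
\end{equation}
Thus $\sum\omega_i\le2n$. By \eqref{P}, $\omega_i\le3R^2$, and so
$|\omega|^2\le6nR^2$.

Let $J=\{i:x_i=y_i\}$, and suppose that $\sum_{i\notin J}\omega_i<n/4$. Then
$|J|\ge3n/4$. By the middle bound in \eqref{P}, the mean of the common points is
within $C/\sqrt n$ of both $\bar x$ and $\bar y$. So $e=\bar x-\bar y$ has
$|e|^2\le C/n$. For $i\in J$ we have $y_i-\bar y=z_i+e$. Hence \eqref{shift} and
$D(y)\le1/100$ give
\[
\sum_{i\in J}r_i+\sum_{i,j\in J}H_{ij}^2\le\frac{2n}{100}+\frac{2n}{10^4}+CR\le\frac n4.
\]
The remaining terms in \eqref{total} sum to at most
$2\sum_{i\notin J}\omega_i<n/2$, which contradicts \eqref{total}. Therefore
$\sum_{i\notin J}\omega_i\ge n/4$.

Talagrand's inequality now applies with $s^2=n/(96R^2)$ and gives
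\[
e^{-4\eta n/R^2}\le\P(\mathcal A)\P(\mathcal P_+)\le e^{-n/(384R^2)}.
\]
This is false for $\eta<1/1536$, and the theorem follows.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's
inequality. \emph{SIAM J. Comput.} 35.

Bello, D. Z., Valk, M. and Cybis, G. B. (2021). Clustering inference in multiple
groups. arXiv:2106.09115.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral
gap. \emph{Combinatorica} 26.

Cox, D. R. (1957). Note on grouping. \emph{J. Amer. Statist. Assoc.} 52.

Cybis, G. B., Valk, M. and Lopes, S. R. C. (2016). Clustering and classification
of genetic data through U-statistics. arXiv:1606.03376.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications.
\emph{Israel J. Math.} 50.

Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria.
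\emph{Ann. Statist.} 6.

Kimes, P. K., Liu, Y., Hayes, D. N. and Marron, J. S. (2017). Statistical
significance for hierarchical clustering. \emph{Biometrics} 73.

Liu, Y., Hayes, D. N., Nobel, A. and Marron, J. S. (2008). Statistical
significance of clustering for high-dimension, low-sample size data.
\emph{J. Amer. Statist. Assoc.} 103.

{\L}uksza, M., L\"assig, M. and Berg, J. (2010). Significance analysis and
statistical mechanics: an application to clustering. arXiv:1009.2470.

Ma, Y. and Genton, M. G. (2000). Highly robust estimation of the autocovariance
function. \emph{J. Time Ser. Anal.} 21.

Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2009). Decomposability of
high-dimensional diversity measures: quasi-U-statistics, martingales and
nonstandard asymptotics. \emph{J. Multivariate Anal.} 100.

R\"aty, E., Sudakov, B. and Tomon, I. (2023). Positive discrepancy, MaxCut, and
eigenvalues of graphs. arXiv preprint.

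Rietz, R. E. (1974). A proof of the Grothendieck inequality.
\emph{Israel J. Math.} 19.

Rousseeuw, P. J. and Croux, C. (1993). Alternatives to the median absolute
deviation. \emph{J. Amer. Statist. Assoc.} 88.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and
sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for
learning in the presence of arbitrary outliers. \emph{Proc. ITCS}.

Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with
methods for dissimilarities. \emph{Ann. Statist.} 42.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in
product spaces. \emph{Publ. Math. IH\'ES} 81.

Valk, M. and Cybis, G. (2018). U-statistical inference for hierarchical
clustering. arXiv:1805.12179.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
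Press.
\endgroup
\end{document}
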